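\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\inte}{\operatorname{int}}

\title[Invertibility of directionally open mappings]{Local invertibility of directionally open mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a $C^\infty$ mapping from $\R^n$ to $\R^n$ is a local homeomorphism if it is directionally open at some finite rate with respect to two closed convex cones, the input cone being pointed and the output cone having nonempty interior. Nothing is assumed about the rank or the sign of the Jacobian. The proof rests on an inverse mapping theorem for $C^1$ mappings that are constant on no arc. We determine all pairs of closed convex cones for which the conclusion holds. We also show that, for $n\geqslant3$, it fails for general gauges of openness, and for $C^k$ mappings at rates $r>21k$.
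\end{abstract}

\maketitle

\section{Introduction}

Openness of a mapping says that the associated equation remains solvable under small perturbations. It does not say that the solution is locally unique, and it is a recurring problem of variational analysis to find settings where uniqueness comes for free. Dontchev and Rockafellar~\cite{DR} showed that this happens for linear openness of variational inequalities over polyhedral convex sets; see \cite{OM} for recent developments. At nonlinear rates uniqueness fails even for polynomials: the complex square $z\mapsto z^2$ is open at rate $2$.

Durea, Pan\c{t}iruc and Strugariu~\cite{DPS} introduced a directional form of linear openness. One considers only perturbations lying in an output cone $K$, and requires the correction of the solution to lie in an input cone $C$. Dinh and Ph\d{a}m~\cite{DP} extended this notion to nonlinear rates and proved its equivalence with directional regularity and with directional continuity of the inverse. Their notion leads to the following question:
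\begin{quote}
\emph{For which cones $C$ and $K$ is a smooth directionally open mapping $f\colon\R^n\to\R^n$ necessarily locally invertible?}
\end{quote}
The question is specific to nonlinear rates, because linear openness on a cone $K$ with interior points already makes the derivative nonsingular. At higher rates the derivative may vanish, and it is not even clear that $f$ is open in the usual sense.

The closest earlier results are of two kinds. The first concerns ordinary openness. Church~\cite{Church} proved that an open $C^n$ mapping of rank at least $n-1$ is a local homeomorphism. He also proved that a $C^n$ mapping with totally disconnected fibers is open if and only if its Jacobian does not change sign; polynomial, analytic and definable counterparts are in \cite{GR,Hirsch,DP2}. The second kind consists of inverse mapping theorems that allow degenerate derivatives. Fukui, Kurdyka and Paunescu~\cite{FKP} treat tame mappings under conditions on the convex hull of the Jacobian matrices or on their principal minors. Kovalev, Onninen and Rajala~\cite{KOR} treat Sobolev mappings that have integrable inner distortion and satisfy a differential inclusion. The matrix condition that arises here is $Df(x)^{-1}K\subset C$. When $C$ and $K$ are pointed and have interior points, it admits determinants of both signs and arbitrary distortion.

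We answer the question as follows. In (i) and (ii), $C$ and $K$ are closed convex cones, $C$ is pointed, and $K$ has nonempty interior.
\begin{enumerate}[{\rm (i)}]
\item Let $f$ be of class $C^1$ and constant on no arc. Locally, directional openness is then equivalent to the inclusion $Df(x)^{-1}K\subset C$ at all regular points, and also to $f$ being a homeomorphism with order preserving inverse (Theorem~\ref{T1}).
\item For a directionally open $C^1$ mapping, the condition on arcs is automatic if $n\leqslant2$, if $f$ is analytic or definable, or if $f$ is of class $C^k$ and the rate is at most $k$ (Theorem~\ref{T2}). There is a version for set-valued mappings with smooth graph (Corollary~\ref{C3}).
\item For $C^\infty$ mappings and finite rates, we find all pairs of closed convex cones that force local invertibility (Theorem~\ref{T3}).
\item If $n\geqslant3$ and both cones are pointed and have interior points, there are noninjective examples of class $C^k$ at every rate $r>21k$, and of class $C^\infty$ with a gauge that is not a power (Theorem~\ref{T4}).
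\end{enumerate}

For the cones and dimensions in (iv), the rate at which invertibility of $C^k$ mappings breaks down therefore lies between $k$ and $21k$. We do not determine its exact value.

Section~\ref{S2} fixes the terminology and recalls some standard tools. Section~\ref{S3} contains the results and their proofs.

\section{Preliminaries}\label{S2}

We write $\B(x,t)$ and $\overline\B(x,t)$ for open and closed Euclidean balls, and $\R_+=[0,+\infty)$. A point $x$ is \emph{regular} for a $C^1$ mapping $f$ between open subsets of $\R^n$ if $Df(x)$ is invertible. A value is regular if all its preimages are regular. An \emph{arc} is a homeomorphic image of $[0,1]$, and $f$ \emph{collapses} an arc if it is constant on it. A regular point is isolated in its fiber, so it lies on no collapsed arc.

\subsection{Cones}

Throughout, $C$ and $K$ are nonzero closed convex cones, and $L$ and $M$ are their respective sets of unit vectors. Put $\lin C:=C\cap(-C)$. The cone $C$ is \emph{pointed} if $\lin C=\{0\}$, and \emph{solid} if it has nonempty interior. If $C$ is pointed, there is a linear function $\ell$ with $\ell(u)\geqslant\|u\|$ on $C$. The set
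$$C_1:=\{u\in C\ :\ \ell(u)=1\}$$
is then a compact convex subset of the closed unit ball.

\subsection{Directional openness}

A \emph{gauge} is a strictly increasing continuous function $\phi\colon\R_+\to\R_+$ with $\phi(0)=0$. The following property is called directional $\phi$-openness with respect to $L$ and $M$ in~\cite{DP}.

\begin{definition}
A mapping $F\colon\R^n\rightrightarrows\R^m$ is \emph{$(C,K)$-open with gauge $\phi$} around a point $(\bar x,\bar y)$ of its graph if there is $\epsilon>0$ such that
\begin{equation}\label{open}
\B(y,\phi(t))\cap[y+K]\subset F\big(\B(x,t)\cap[x+C]\big)
\end{equation}
for all $t\in(0,\epsilon)$ and all points $(x,y)$ of the graph in a neighborhood of $(\bar x,\bar y)$. It is \emph{$(C,K)$-open} if this holds for some gauge. It is \emph{$(C,K)$-open at rate $r\geqslant1$} if one can take $\phi(t)=ct^r$ with $c>0$. For a continuous single-valued mapping we simply say ``around $\bar x$''.
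\end{definition}

Linear changes of coordinates in the source and the target transform the cones accordingly and do not affect the rate.

\subsection{Tools from topology and tame geometry}

We use Sard's theorem for $C^1$ mappings between open subsets of $\R^n$: almost every value is regular. We also use invariance of domain: a continuous injection of an open subset of $\R^n$ into $\R^n$ is a homeomorphism onto an open set. Finally, we need two finiteness properties.

\begin{proposition}\label{tame}
\begin{enumerate}[{\rm (i)}]
\item If a mapping is definable in an o-minimal structure on the real field, the number of connected components of its fibers is bounded. This applies to polynomial mappings and to restrictions of analytic mappings to compact boxes.
\item If $(S_p)$ is a semialgebraic family of subsets of $\R^n$, there is $d$ such that each boundary $\partial S_p$ lies in the zero set of a nonzero polynomial of degree at most $d$.
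\end{enumerate}
\end{proposition}

For (i) see \cite{DM}. For (ii), describe the family by sign conditions on finitely many polynomials $q_i(p,y)$. For each $p$, take the product of those $q_i(p,\cdot)$ that do not vanish identically.

\section{Main results}\label{S3}

\subsection{Directional openness and inverse mappings}

\begin{theorem}\label{T1}
Let $\Omega\subset\R^n$ be open, let $f\colon\Omega\to\R^n$ be of class $C^1$, and let $\bar x\in\Omega$ and $\bar y=f(\bar x)$. Assume that $C$ is pointed and $K$ is solid. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $f$ is $(C,K)$-open around $\bar x$ and collapses no arc containing $\bar x$.
\item In some neighborhood of $\bar x$, the mapping $f$ collapses no arc, and $Df(x)^{-1}K\subset C$ at every regular point $x$.
\item $f$ maps an open neighborhood of $\bar x$ homeomorphically onto an open set $V$, and the inverse $g$ satisfies $g(y')-g(y)\in C$ whenever $y,y'\in V$ and $y'-y\in K$.
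\end{enumerate}
If {\rm(i)} holds with gauge $\phi$, then for all $y,y'$ near $\bar y$,
\begin{equation}\label{modulus}
\|g(y')-g(y)\|\leqslant2\phi^{-1}\big(c_K\|y'-y\|\big),
\end{equation}
where $c_K$ depends only on $K$.
\end{theorem}

The proof uses four lemmas, in which $f$, $C$ and $K$ are as in the theorem. The first does not require $C$ to be pointed. Its part (iii) is a directional form of the usual reason why tame open mappings have finite fibers; compare \cite{GR,DP2}.

\begin{lemma}\label{L1}
Assume that \eqref{open} holds for $f$ at all points of an open set $U$.
\begin{enumerate}[{\rm (i)}]
\item Regular points are dense in $U$.
\item $Df(x)^{-1}K\subset C$ at each regular point $x\in U$.
\item If $W\subset U$ is open and each fiber contains at most $N$ regular points of $W$, then each fiber contains at most $N$ points of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The image of a nonempty open subset of $U$ has interior points, so (i) follows from Sard's theorem.

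Let $g$ be the $C^1$ local inverse at a regular point $x$, and let $v\in K$. By \eqref{open}, $g(f(x)+sv)\in x+C$ for small $s>0$. Differentiation at $s=0$ gives (ii).

Suppose that $N+1$ points of $W$ have the same image $y$. Surround them by disjoint balls in $W$ of a small radius $t$. A regular value in $\B(y,\phi(t))\cap[y+K]$ has a preimage in each ball, contrary to the assumption of (iii).
\end{proof}

In the next three lemmas we fix a ball $Q=\overline\B(\bar x,R)\subset\Omega$ and assume:
\begin{enumerate}
\item[(J)] In a neighborhood of $Q$, regular points are dense, and $Df(x)^{-1}K\subset C$ at each of them.
\end{enumerate}
Put $R_0:=R/(1+2\|\ell\|)$, so that $R_0\leqslant R/3$. For $v\in M$ and a compact interval $I$, call $\gamma\colon I\to Q$ a \emph{$v$-curve} if
$$\gamma(\tau')-\gamma(\tau)\in(\tau'-\tau)C_1\quad\text{and}\quad f(\gamma(\tau'))-f(\gamma(\tau))\in\R_+v$$
whenever $\tau\leqslant\tau'$. Such a curve is injective and $1$-Lipschitz. If its endpoints are distinct and have the same image, then it is a collapsed arc.

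The construction below is the partition of unity argument familiar from approximate selections; see \cite{AC}.

\begin{lemma}\label{L2}
Let $v\in M$. There are smooth vector fields $b_\epsilon\colon\R^n\to C_1$, $\epsilon>0$, such that
\begin{equation}\label{field}
\dist\big(Df(x)b_\epsilon(x),\R_+v\big)\leqslant\epsilon\quad\text{for all }x\in Q.
\end{equation}
If $\epsilon_j\to0$ and $\gamma_j\colon I\to Q$ is a trajectory of $b_{\epsilon_j}$, then a subsequence of $(\gamma_j)$ converges uniformly to a $v$-curve. In particular, if $\overline\B(x,t)\subset Q$, there is a $v$-curve $\gamma$ on $[-t,t]$ with $\gamma(0)=x$.
\end{lemma}

\begin{proof}
At a regular point $x$, a positive multiple $b$ of $Df(x)^{-1}v$ belongs to $C_1$, and $Df(x)b\in\R_+v$. By density, continuity of $Df$ and compactness of $C_1$, every $x\in Q$ admits $b\in C_1$ with $Df(x)b\in\R_+v$. This constant vector satisfies \eqref{field} near $x$. Both $C_1$ and the function $\dist(\cdot,\R_+v)$ are convex, so a smooth partition of unity gives $b_\epsilon$.

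Integration along $\gamma_j$ yields, for $\tau\leqslant\tau'$,
\begin{gather*}
\gamma_j(\tau')-\gamma_j(\tau)\in(\tau'-\tau)C_1,\\
\dist\big(f(\gamma_j(\tau'))-f(\gamma_j(\tau)),\R_+v\big)\leqslant\epsilon_j(\tau'-\tau).
\end{gather*}
The second assertion now follows from the Arzel\`a--Ascoli theorem. The last one follows because $\|b_\epsilon\|\leqslant1$.
\end{proof}

The next lemma is the heart of the proof. It says that two regular points of a fiber cannot be connected within the preimage of a line with direction in $M$, even through singular points.

\begin{lemma}\label{L3}
Let $v\in M$, and let $Z\subset\B(\bar x,R_0)$ be a connected set whose image lies in a line parallel to $v$. If $a,a'\in Z$, $f(a)=f(a')$ and $a$ is regular, then $a=a'$.
\end{lemma}

\begin{proof}
Let $h$ be the composition of $f$ with the orthogonal projection onto $v^\perp$. Then $h$ is constant on $Z$. Put $H:=\{x:\ell(x)=\ell(a)\}$. The kernel of $Dh(a)$ is spanned by $Df(a)^{-1}v\in C\setminus\{0\}$, so it is transversal to $H$. Hence $a$ is an isolated solution of $h(x)=h(a)$ in $H$.

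Let $\Psi^\epsilon_\tau$ be the flow of $b_\epsilon$. It is complete, has speed at most $1$, and increases $\ell$ at unit rate. Thus
$$\Pi_\epsilon(x):=\Psi^\epsilon_{\ell(a-x)}(x)$$
defines a continuous mapping $Z\to H$ that fixes $a$. For $x\in Z$ we have $|\ell(a-x)|<2\|\ell\|R_0$, so the trajectory from $x$ to $\Pi_\epsilon(x)$ stays in $Q$. By \eqref{field},
\begin{equation}\label{almost}
\|h(\Pi_\epsilon(x))-h(a)\|\leqslant\epsilon R\quad\text{for all }x\in Z.
\end{equation}

Fix a small $\delta>0$. The function $\|h-h(a)\|$ has a positive lower bound on $\{x\in H:\|x-a\|=\delta\}$. By \eqref{almost}, $\Pi_\epsilon(Z)$ misses this sphere when $\epsilon$ is small. Since $\Pi_\epsilon(Z)$ is connected and contains $a$, it lies in $\B(a,\delta)$. Therefore $\Pi_\epsilon(a')\to a$ as $\epsilon\to0$.

By Lemma~\ref{L2}, there is a $v$-curve with endpoints $a$ and $a'$. If $a\ne a'$, it is a collapsed arc containing the regular point $a$, which is impossible.
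\end{proof}

\begin{lemma}\label{L4}
Let $X\subset\B(\bar x,R_0)$ be a nonempty compact set that meets no collapsed arc. For each $t\in(0,R_0]$ there is $\eta(t)\in(0,t]$ with the following property. If $\dist(x,X)<\eta(t)$, $v\in M$ and $|s|<\eta(t)$, then a $v$-curve in $\B(x,t)$ joins $x$ to a point $x'$ with $f(x')=f(x)+sv$. For $s\geqslant0$ one can take $x'\in x+C$.
\end{lemma}

\begin{proof}
We claim that there is $\eta\in(0,t]$ such that, for all $v\in M$, every $v$-curve $\gamma$ on $[-t,t]$ with $\dist(\gamma(0),X)<\eta$ satisfies
$$\|f(\gamma(t))-f(\gamma(0))\|\geqslant\eta\quad\text{and}\quad\|f(\gamma(-t))-f(\gamma(0))\|\geqslant\eta.$$
Otherwise, compactness of $M$ and the Arzel\`a--Ascoli theorem give $v\in M$ and a $v$-curve with $\gamma(0)\in X$, one half of which is a collapsed arc. This proves the claim.

Given $x$, $v$ and $s$, we have $\overline\B(x,t)\subset Q$, so there is a $v$-curve $\gamma$ on $[-t,t]$ with $\gamma(0)=x$. The continuous nondecreasing function $\langle f(\gamma(\tau))-f(x),v\rangle$ takes the value $s$ at some $\tau\in(-t,t)$ having the same sign as $s$. Take $x'=\gamma(\tau)$.
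\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) $\Rightarrow$ (iii). Choose $Q$ inside an open set on which \eqref{open} holds. Then (J) holds by Lemma~\ref{L1}. Let $\eta(\cdot)$ be given by Lemma~\ref{L4} for $X=\{\bar x\}$.

\emph{Step 1: comparison of fibers.} Let $0<t\leqslant R_0/2$. Suppose that a value $y^*\in\B(\bar y,\eta(t))\cap[\bar y+\inte K]$ has at most $N$ preimages in $\B(\bar x,2t)$. We show that every fiber has at most $N$ points in the open neighborhood
$$W:=\{x\in\B(\bar x,\eta(t))\ :\ y^*-f(x)\in\B(0,\eta(t))\cap\inte K\}$$
of $\bar x$. Given $y\in f(W)$, write $y^*=y+sv$ with $v\in M$ and $0\leqslant s<\eta(t)$. By Lemma~\ref{L4}, each regular point $a\in W\cap f^{-1}(y)$ is joined by a $v$-curve in $\B(\bar x,2t)$ to a preimage of $y^*$. If two such points lead to the same preimage, then Lemma~\ref{L3}, applied to the union of the two curves, shows that they coincide. So there are at most $N$ such points, and Lemma~\ref{L1}(iii) applies.

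\emph{Step 2: injectivity.} A regular value has finitely many preimages in $Q$. Step~1 with a regular value $y^*$ therefore shows that $\bar x$ is isolated in its fiber. Choose $t_1\in(0,R_0/2]$ such that
$$f^{-1}(\bar y)\cap\B(\bar x,2t_1)=\{\bar x\},$$
and put $t_2:=\eta(t_1)/2$. Take a regular value $y^*=\bar y+sv$ with $v\in M\cap\inte K$ and $0<s<\eta(t_2)$.

Let $a$ be a preimage of $y^*$ in $\B(\bar x,2t_2)$. Lemma~\ref{L4}, applied with $t_1$ and $-s$, joins $a$ by a $v$-curve in $\B(\bar x,2t_1)$ to a preimage of $\bar y$, that is, to $\bar x$. By Lemma~\ref{L3} there is at most one such $a$. Step~1 with $t=t_2$ and $N=1$ now shows that $f$ is injective near $\bar x$. By invariance of domain it is a local homeomorphism.

\emph{Step 3: properties of the inverse.} Choose $t_0>0$ so that $f$ is injective on $\B(\bar x,2t_0)$ and \eqref{open} holds there for $0<t\leqslant t_0$. Let $V\subset f(\B(\bar x,t_0))$ be an open ball centered at $\bar y$ of diameter less than $\phi(t_0)$. Let $g\colon V\to\B(\bar x,t_0)$ be the inverse. If $y,y'\in V$ and $y'-y\in K$, the preimage of $y'$ supplied by \eqref{open} at $x=g(y)$ must be $g(y')$. Hence
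$$g(y')-g(y)\in C\quad\text{and}\quad\|g(y')-g(y)\|\leqslant\phi^{-1}(\|y'-y\|).$$
Now fix $e$ with $\overline\B(e,1)\subset K$. For arbitrary $y,y'$ near $\bar y$, the point $y'':=y+\|y'-y\|e$ lies in $V\cap[y+K]\cap[y'+K]$. Comparing $g(y)$ and $g(y')$ with $g(y'')$ gives \eqref{modulus} with $c_K=1+\|e\|$.

(iii) $\Rightarrow$ (ii). An injective mapping collapses no arc. At a regular point $x$, differentiate the relation $g(f(x)+sv)-x\in C$, where $v\in K$ and $s\geqslant0$, at $s=0$.

(ii) $\Rightarrow$ (i). Regular points are dense near $\bar x$. Indeed, an open set of singular points contains an open set on which $Df$ has constant rank less than $n$, and there $f$ collapses arcs by the rank theorem. So (J) holds for small $R$. Apply Lemma~\ref{L4} with $X=\overline\B(\bar x,R_0/2)$. Put $t_j=2^{-j}R_0$ and choose a gauge with $\phi(t_j)\leqslant\eta(t_{j+1})$ for all $j\geqslant0$. For $t\in[t_{j+1},t_j]$ we have $\phi(t)\leqslant\eta(t_{j+1})$, and so \eqref{open} holds at each point of $X$.
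\end{proof}

The case $C=K=\R^n_+$ can be stated without reference to openness.

\begin{corollary}
Let $f\colon\Omega\to\R^n$ be a $C^1$ mapping that collapses no arc. If the matrix $Df(x)^{-1}$ has nonnegative entries wherever it exists, then $f$ is a local homeomorphism.
\end{corollary}

\begin{remark}
Let $C=\{u\in\R^2:|u_2|\leqslant u_1\}$.

(a) Lipschitz continuity cannot replace the $C^1$ hypothesis. The mapping $f(x)=(x_1-|x_2|,|x_2|)$ has finite fibers and is not injective near $0$. It is $(C,\R^2_+)$-open at rate $1$, since an increment $k\in\R^2_+$ is produced by one of the steps $(k_1+k_2,\pm k_2)$.

(b) The condition on arcs cannot be removed from Theorem~\ref{T1}(ii), even for polynomials. The mapping $(x_1x_2^2,x_2)$ satisfies $Df(x)^{-1}C\subset C$ at its regular points near $0$, and it collapses the $x_1$-axis.

(c) For unequal dimensions, even ordinary openness may fail. The function $(x_1,x_2)\mapsto x_2^2$ is $(C,\R_+)$-open at rate $2$ around $0$.
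\end{remark}

\subsection{Directional openness and fibers}

We now give conditions under which directional openness alone excludes collapsed arcs.

\begin{theorem}\label{T2}
Let $C$ be pointed and $K$ solid, and let $f\colon\Omega\to\R^n$ be a $C^1$ mapping that is $(C,K)$-open around $\bar x$. Statement {\rm(iii)} of Theorem~\ref{T1} and the estimate \eqref{modulus} hold in each of the following cases:
\begin{enumerate}[{\rm (i)}]
\item $n\leqslant2$;
\item $f$ is analytic, or definable in an o-minimal structure;
\item $f$ is $(C,K)$-open at rate $r$ around $\bar x$, and $f(x)=P(x)+o(\|x-\bar x\|^r)$ for some polynomial mapping $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to show that $\bar x$ lies on no collapsed arc.

(i) For $n=1$ this follows from Lemma~\ref{L1}(i). Let $n=2$, and choose $Q$ inside an open set on which \eqref{open} holds. Take $v\in M\cap\inte K$ and a unit vector $\nu\perp v$, and put $h:=\langle\nu,f\rangle$. Since $\langle\nu,\cdot\rangle$ takes both signs on $K$, \eqref{open} shows that $h$ has no local extremum in $\inte Q$.

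Let $H$ be a level line of $\ell$, and let $z\in H\cap\inte Q$. By Lemma~\ref{L2}, each $x$ near $z$ is joined to $H$ by a $v$-curve of length at most $|\ell(x-z)|$, and $h$ is constant on this curve. Hence $z$ is not a local extremum of $h|_H$ either. It follows that $h$ is injective on the interval $H\cap\inte Q$.

Suppose that $a,a'\in\B(\bar x,R_0)$, $f(a)=f(a')$ and $a$ is regular. A $v$-curve through $a'$ meets the level line of $\ell$ through $a$ at a point of $\inte Q$ where $h=h(a)$. That point is $a$. Since $a$ lies on no collapsed arc, $a'=a$. By Lemma~\ref{L1}(iii), $f$ is injective on $\B(\bar x,R_0)$.

(ii) Regular points are isolated in their fibers. By Proposition~\ref{tame}(i) and Lemma~\ref{L1}(iii), the restriction of $f$ to a neighborhood of $\bar x$ has finite fibers.

(iii) Let $\bar x=\bar y=0$ and $\phi(t)=ct^r$, and suppose that $0$ lies on a collapsed arc. Choose $N$ so that every fiber of $P$ has fewer than $N$ connected components. For small $t>0$ the arc contains points $x_1^t,\dots,x_N^t$ with $\|x_i^t\|=2it$. The balls $\B(x_i^t,t)$ are disjoint. Put
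$$S_i^t:=t^{-r}P\big(\B(x_i^t,t)\big).$$
We have $f-P=o(t^r)$ uniformly on these balls. So \eqref{open} gives
\begin{equation}\label{dense}
\lim_{t\to0}\dist(y,S_i^t)=0\quad\text{for all }y\in K\cap\B(0,c).
\end{equation}

By the Tarski--Seidenberg theorem, the sets $\lambda P(\B(x,t))$ form a semialgebraic family with parameters $(\lambda,x,t)$. By Proposition~\ref{tame}(ii), there are nonzero polynomials $q_t$ of bounded degree that vanish on $\bigcup_i\partial S_i^t$. After normalizing their coefficients, we find a sequence $t_j\to0$ with $q_{t_j}\to q\ne0$.

Choose a closed ball $E\subset K\cap\B(0,c)$ of positive radius on which $q$ has no zero. For large $j$, the ball $E$ misses every $\partial S_i^{t_j}$, and by \eqref{dense} it meets every $S_i^{t_j}$. Being connected, $E$ is contained in every $S_i^{t_j}$. A regular value of $P$ in $t_j^rE$ then has at least $N$ isolated preimages. This contradicts the choice of $N$.
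\end{proof}

Taylor's formula gives the following consequence. It covers every finite rate when $f$ is of class $C^\infty$.

\begin{corollary}\label{C2}
Let $C$ be pointed and $K$ solid. If a $C^k$ mapping $f\colon\Omega\to\R^n$ is $(C,K)$-open at a rate $r\leqslant k$ around $\bar x$, then $f$ is a local homeomorphism at $\bar x$. Its local inverse is H\"older continuous with exponent $1/r$.
\end{corollary}

\begin{corollary}\label{C3}
Let $C\subset\R^n$ be pointed and $K\subset\R^m$ solid. Assume that the graph of $F\colon\R^n\rightrightarrows\R^m$ is an $m$-dimensional $C^k$ submanifold near its point $(\bar x,\bar y)$. If $F$ is $(C,K)$-open at a rate $r\leqslant k$ around $(\bar x,\bar y)$, then there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $y\mapsto F^{-1}(y)\cap U$ is single-valued and $1/r$-H\"older on $V$.
\end{corollary}

\begin{proof}
Shrinking $K$, we may assume that it is pointed as well as solid. Let $\chi=(p,f)$ be a local $C^k$ parametrization of the graph with $\chi(0)=(\bar x,\bar y)$. The derivative $A:=D\chi(0)$ is injective. Choose a linear function $\lambda$ with $\lambda\geqslant2\|\cdot\|$ on $C\times K$. The closed convex cone
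$$\widetilde C:=\{u\in\R^m\ :\ \lambda(Au)\geqslant\|Au\|\}$$
is pointed. As $w,w'\to0$, we have $\chi(w')-\chi(w)=A(w'-w)+o(\|w'-w\|)$. Hence $\chi$ is bi-Lipschitz near $0$, and $\chi(w')-\chi(w)\in C\times K$ implies $w'-w\in\widetilde C$. Thus $f$ is $(\widetilde C,K)$-open at rate $r$ around $0$. By Corollary~\ref{C2}, $p\circ f^{-1}$ is the required localization of $F^{-1}$.
\end{proof}

\subsection{Cones that force invertibility}

Let $\mathcal O(C,K)$ be the set of $C^\infty$ germs $(\R^n,0)\to(\R^n,0)$ that are $(C,K)$-open at some finite rate around $0$.

\begin{theorem}\label{T3}
Let $C,K\subset\R^n$ be nonzero closed convex cones with $\mathcal O(C,K)\ne\emptyset$. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item Every germ in $\mathcal O(C,K)$ is a local homeomorphism.
\item $K$ is solid and $\dim\lin C=\dim\lin K\leqslant1$.
\end{enumerate}
\end{theorem}

\begin{proof}
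Suppose that $K$ is not solid. Composing a germ in $\mathcal O(C,K)$ with the orthogonal projection onto the span of $K$ gives another germ in $\mathcal O(C,K)$, which is not a local homeomorphism. Both statements then fail.

So let $K$ be solid. By Lemma~\ref{L1}, some linear isomorphism maps $K$ into $C$. After a change of coordinates in the target, $K\subset C$, and hence $\lin K\subset\lin C$.

(i) $\Rightarrow$ (ii). If $\dim\lin C\geqslant2$, choose coordinates $(z,x')\in\mathbb C\times\R^{n-2}$ in which $C=\mathbb C\times C'$. The equation $\tilde z^2=z^2+k$ has a root with $|\tilde z-z|\leqslant|k|^{1/2}$. So the noninjective germ $(z^2,x')$ is $(C,K)$-open at rate $2$.

If $\lin C\ne\lin K$, take $e\in\lin C$ with $-e\notin K$. By separation, some linear function is nonnegative on $K$ and equals $1$ at $e$. Choose coordinates $(x_1,x')$ in which $x_1$ is this function and $e$ is the first basis vector. Then $C=\R\times C'$ and $K\subset\R_+\times C'$. The same root estimate shows that the noninjective germ $(x_1^2,x')$ is $(C,K)$-open at rate $2$.

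(ii) $\Rightarrow$ (i). If $C$ is pointed, use Corollary~\ref{C2}. Otherwise we may write $C=\R\times C'$ and $K=\R\times K'$, with $C'$ pointed and $K'$ solid. Let $f\in\mathcal O(C,K)$. At regular points near $0$ we have $\pm Df(x)^{-1}e_1\in C$, and so $Df(x)e_1\in\R e_1$. By density this holds at all points near $0$. Therefore
$$f(x_1,x')=\big(f_1(x_1,x'),\hat f(x')\big).$$
For $n\geqslant2$ we have $\hat f\in\mathcal O(C',K')$, so $\hat f$ is injective near $0$ by Corollary~\ref{C2}. For $n=1$ this component is absent. In both cases, the preimages of $f(x)\pm se_1$ supplied by \eqref{open} differ from $x$ only in the first coordinate. Hence $f_1(\cdot,x')$ has no local extremum and is injective. Thus $f$ is injective near $0$, and invariance of domain finishes the proof.
\end{proof}

\subsection{Directionally open mappings that collapse a plane}

The last result shows that the condition on arcs in Theorem~\ref{T1}(i) is needed when $n\geqslant3$. It also shows that, for $r>21$, the $o$ in Theorem~\ref{T2}(iii) cannot be replaced by $O$. Rapid oscillation is a known source of degenerate open mappings, as in the uniform quotient mappings of \cite{BJLPS}. Here it has to be made compatible with the cones.

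\begin{theorem}\label{T4}
Let $n\geqslant3$, and let $C,K\subset\R^n$ both be pointed and solid.
\begin{enumerate}[{\rm (i)}]
\item For each integer $k\geqslant1$ and each $r>21k$, there is a $C^k$ mapping $f\colon\R^n\to\R^n$ that is $(C,K)$-open at rate $r$ around $0$ and vanishes on a two-dimensional subspace. Moreover, $f(x)=P(x)+O(\|x\|^r)$ with $P$ linear.
\item There is a $C^\infty$ mapping $f\colon\R^n\to\R^n$ that is $(C,K)$-open around $0$ and vanishes on a two-dimensional subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
We first treat $n=3$. Write points of the source as $x=(u,w,s)$, identify the target $\R^3$ with $\mathbb C\times\R$, and consider the cones
$$C_0:=\{(u,w,s):\max(|u|,|w|)\leqslant4s\},\qquad K_0:=\{(\zeta,\tau):|\zeta|\leqslant\tau\}.$$
For $u>0$ let $\rho(u)=u^r$ in case (i) and $\rho(u)=e^{-1/u}$ in case (ii), and let $\rho(0)=0$. In both cases, for small $u>0$,
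\begin{equation}\label{rho}
\frac{\rho(u)}u\ \text{ increases},\qquad0<\frac{\rho'(u)}{\rho(u)}\leqslant u^{-2},\qquad\rho(u^2)\leqslant u^2\rho(u).
\end{equation}
For $u\ne0$ put
$$z(u):=3\big(\cos u^{-5},\cos u^{-10},\cos u^{-15}\big),\qquad\theta(u):=u^{-20},$$
and let $z(0):=0$ and $\theta(0):=0$. Define
$$f(u,w,s):=\rho(|u|)\Big[z(u)+\big((1+w)e^{i\theta(u)},s\big)\Big].$$
This mapping vanishes on the plane $u=0$. In case (i), its derivatives of order $j\geqslant0$ are $O(|u|^{r-21j})$ as $u\to0$, locally uniformly in $(w,s)$. Hence $f$ is of class $C^k$ and $f(x)=O(\|x\|^r)$. In case (ii), all derivatives tend to $0$ as $u\to0$, so $f$ is of class $C^\infty$.

We prove that $f$ is $(C_0,K_0)$-open with gauge $\frac12\rho(t/4)$. Let $\|x\|$ and $\delta>0$ be small, and let
$$y\in f(x)+K_0,\qquad0<\|y-f(x)\|\leqslant\tfrac12\rho(\delta).$$
We must find $x'\in\B(x,4\delta)\cap[x+C_0]$ with $f(x')=y$. Both $f$ and $C_0$ are invariant under $u\mapsto-u$, so we assume $u\geqslant0$. The implicit constants below do not depend on $x$, $y$ or $\delta$.

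Put $q:=((1+w)e^{i\theta(u)},s)$ and, for $\xi>0$,
$$p(\xi)=(\zeta(\xi),\tau(\xi)):=\frac y{\rho(\xi)}-z(\xi).$$
If $\zeta(\xi)\ne0$ and $\theta(\xi)$ is an argument of $\zeta(\xi)$, then $f(x')=y$ for
\begin{equation}\label{solution}
x'=(u',w',s'):=\big(\xi,\ |\zeta(\xi)|-1,\ \tau(\xi)\big).
\end{equation}

\emph{Case 1: $\delta\leqslant u^2$.} Let $\kappa:=(y-f(x))/\rho(u)\in K_0\setminus\{0\}$, and let $\sigma>0$ be its last coordinate. By \eqref{rho}, $\rho(\delta)\leqslant\delta\rho(u)$, so $\sigma\leqslant\delta/2$. Let $I:=[u-\sigma u^{20},u+\sigma u^{20}]$. We have $p(u)=q+\kappa$, and $\|p'\|=O(u^{-16})$ on $I$. Thus $p=q+\kappa+O(\sigma u^4)$ on $I$. In particular,
$$|\zeta-(1+w)e^{i\theta(u)}|\leqslant2\sigma\quad\text{and}\quad\sigma/2\leqslant\tau-s\leqslant2\sigma\quad\text{on }I.$$
So $\zeta$ has a continuous argument $\alpha=\theta(u)+O(\sigma)$ on $I$. On the other hand, $\theta-\theta(u)$ is at least $\sigma/u$ at the left end of $I$ and at most $-\sigma/u$ at the right end. Since $u$ is small, $\theta=\alpha$ at some $\xi\in I$. The point \eqref{solution} satisfies
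$$|u'-u|\leqslant\sigma,\qquad|w'-w|\leqslant2\sigma,\qquad\sigma/2\leqslant s'-s\leqslant2\sigma.$$
Hence it lies in $\B(x,4\delta)\cap[x+C_0]$.

\emph{Case 2: $\delta>u^2$.} Put
$$a:=u+\delta,\qquad\mu:=\frac{\rho(u)}{\rho(a)},\qquad\kappa:=\frac{y-f(x)}{\rho(a)}.$$
Then $a^2\leqslant4\delta$. By \eqref{rho}, $1-\mu\geqslant\delta/a$ and $\|\kappa\|\leqslant\delta/(2a)$. With $e_3=(0,0,1)$, set
$$z^*:=\frac y{\rho(a)}-q-2\delta e_3=\mu z(u)+(1-\mu)\Big(-q+\frac{\kappa-2\delta e_3}{1-\mu}\Big).$$
The vector in the last parentheses has norm at most $\|q\|+\frac12+2a\leqslant3$. By convexity, $z^*\in[-3,3]^3$.

Let $I_1:=[a,a+a^5]$. For $j=1,\dots,4$, the derivative of $\xi^{-5j}$ on $I_1$ is comparable in absolute value to $a^{-5j-1}$. So this function varies by more than $4\pi$ on any subinterval of length $a^{5j}$, and by $O(a^4)$ on any subinterval of length $a^{5j+5}$. Successively for $j=1,2,3$, choose a point of $I_j$ where $3\cos\xi^{-5j}=z_j^*$, and an interval $I_{j+1}\subset I_j$ of length $a^{5j+5}$ containing that point. Then $z=z^*+O(a^4)$ on $I_4$. By \eqref{rho}, $y/\rho(\xi)=y/\rho(a)+O(a^3)$ on $I_1$. Since $a^3\leqslant4a\delta$ and $a$ is small, we obtain
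$$\|p(\xi)-q-2\delta e_3\|\leqslant\delta\quad\text{for all }\xi\in I_4.$$
Thus $\zeta$ has a continuous argument $\alpha$ that varies by less than $\pi$ on $I_4$, whereas $\theta$ varies by more than $4\pi$. Hence $\theta-\alpha\in2\pi\mathbb Z$ at some $\xi\in I_4$. The point \eqref{solution} satisfies
$$|u'-u|\leqslant2\delta,\qquad|w'-w|\leqslant\delta,\qquad\delta\leqslant s'-s\leqslant3\delta.$$
Again it lies in $\B(x,4\delta)\cap[x+C_0]$.

For $n>3$, take the product of $f$ with the identity of $\R^{n-3}$, and multiply both cones by $\R_+^{n-3}$. This preserves the rate. Finally, every pointed cone lies in a simplicial cone, and every solid cone contains a solid simplicial one. So there are linear isomorphisms $A$ and $B$ with
$$A(C_0\times\R_+^{n-3})\subset C\quad\text{and}\quad K\subset B(K_0\times\R_+^{n-3}).$$
The mapping $B\circ(f\times\mathrm{id})\circ A^{-1}$ has all the stated properties.
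\end{proof}

\end{document}
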